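# Convergence Rates of Join-the-Shortest-Queue: Heterogeneous Servers, and the Exact Rate for Two Identical Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a Join-the-Shortest-Queue (JSQ) system approaches its steady state in total variation. Arrivals are Poisson with rate $\lambda$, service times are exponential, ties follow a fixed priority order, and the traffic intensity is $\rho<1$. For two identical servers, Ma and Maguluri proved a bound of order $(1-\rho)^{-3}t^{-1}$. We allow $n\ge2$ servers with arbitrary rates, whose sum is $M$ and whose minimum is $m$. At every load, the exponential convergence rate lies between $\Gamma/(8n^3)$ and $\Gamma$, where $\Gamma=(1-\rho^n)\min\{m,M-\lambda\}$. It equals the pooled single-server rate $(\sqrt M-\sqrt\lambda)^2$ if $M-\lambda\le m/(40n^2)$, and is strictly smaller if $M-\lambda\ge4nm$. For two servers of common rate $\mu$, we find the rate exactly at every load: it is $\mu-\lambda$ for $\rho\le1/4$ and $(\sqrt{2\mu}-\sqrt\lambda)^2$ for $\rho\ge1/4$.

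**Keywords:** Join-the-Shortest-Queue; Heterogeneous Servers; Transient Analysis; Coupling

## 1. Introduction

Sending each job to a shortest queue is a basic way to balance load, and it has been studied for decades [1, 6, 15]. Much of the theory describes the steady state. To use that theory over a finite horizon, one needs to know how long the system remembers its initial condition.

Ma and Maguluri [10] addressed this question for two identical exponential servers. They bounded the total variation (TV) distance to the steady state by a quantity of order $(1-\rho)^{-3}t^{-1}$. They also posed two problems: to prove a bound of the form $e^{-\alpha(1-\rho)^2t}$, and to treat more servers with unequal rates. This paper addresses both.

A natural benchmark is the $M/M/1$ queue that pools the total capacity $M$. It converges at exponential rate $(\sqrt M-\sqrt\lambda)^2$. One might guess that JSQ converges at roughly the smaller of this rate and the slowest service rate. Our results show that this guess is wrong. For two servers of rates $1$ and $(1-\rho)^2$, both candidates have order $(1-\rho)^2$, but the convergence rate has order $(1-\rho)^3$.

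### 1.1. Main contribution

All results concern Poisson arrivals, exponential service times and a fixed tie-breaking order.

Theorem 1 treats $n\ge 2$ servers with arbitrary rates. It determines the convergence rate within a factor $8n^3$, uniformly in the load and the service rates. It also locates, up to factors polynomial in $n$, the point where the pooled rate stops being exact: the spare capacity must be compared with the rate of the slowest server.

Theorem 2 gives the exact rate for the model of [10] at every load, with a phase transition at $\rho=1/4$. In particular, the bound anticipated in [10] holds with $\alpha=\mu/2$, and no larger $\alpha$ works for all $\rho$.

Both theorems include explicit bounds for all times and initial states. Corollary 1 gives the corresponding bounds for the mean queue length.

Section 2 states the results, Sections 3 and 4 prove them, and Section 5 lists open questions.

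### 1.2. Related work

The closest work is [10]. Geometric ergodicity with an unspecified rate follows from standard drift criteria [11]; our concern is the value of the rate. Stationary distributions and their tails are studied in [1, 6], and large heterogeneous systems in [4]. Braverman [2] proves exponential ergodicity of the Halfin–Whitt diffusion limit of JSQ with identical servers. Luczak and McDiarmid [9] prove rapid mixing for the supermarket model.

More is known when there is a single waiting line. See [13] for the $M/M/1$ queue. For the $M/M/n$ queue, van Doorn [14] and Gamarnik and Goldberg [7] establish phase transitions in the convergence rate, and Nguyen, Varma and Maguluri [12] give finite-time bounds. The expression $\mu-\lambda/(n-1)$ occurs as a lower bound for that queue in work of Zeifman [16]; see [12, Section 1.3]. These arguments use a birth-and-death structure that JSQ lacks.

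We borrow several ideas. The monotone coupling is the one used in [10]. The reduction to neighbouring initial states is path coupling [3], which is also used in [9]. Applying a concave function to a fluctuating distance is familiar from reflection couplings [5], and weighting a distance by a Lyapunov function appears in [8]. The eigenfunction in Section 4 was found by combining product forms, as in the compensation approach [1]. To our knowledge, that eigenfunction and the coupling and potential of Sections 3.4–3.5 are new.

### 1.3. Notation

Let $[n]=\{1,\dots,n\}$. We write $e_j$ for the $j$-th unit vector and $\mathbf 1_B=\sum_{j\in B}e_j$. For $x\in\mathbb Z^n$, $|x|=\sum_jx_j$ is the signed sum of the coordinates. Vectors are compared coordinatewise. The TV distance is $d_{\rm TV}(\mathbb P,\mathbb Q)=\sup_E|\mathbb P(E)-\mathbb Q(E)|$.

The symbol $\mathcal L$ denotes the generator of the chain under discussion. All our chains have bounded rates and jumps, and all our test functions grow at most exponentially, so Dynkin's formula applies. In particular, if $V\ge0$ and $\mathcal LV\le-aV$, then $e^{at}V$ is a supermartingale along the chain.

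## 2. Model and results

### 2.1. Model

There are $n\ge2$ queues with unlimited buffers. Server $j$ has exponential service times of rate $\mu_j>0$, and jobs arrive in a Poisson process of rate $\lambda>0$. In state $x$, an arrival joins the queue $i^\star(x)$ of smallest index among the shortest queues. The resulting state is $Ax=x+e_{i^\star(x)}$. The rates may be listed in any order, so every fixed priority rule is covered. Put

$$M=\sum_j\mu_j,\qquad m=\min_j\mu_j,\qquad \rho=\frac\lambda M,\qquad \epsilon=1-\rho,\qquad \Delta=M-\lambda .$$

We assume $\rho<1$ throughout. The queue length process $q(t)$ is irreducible on $\mathbb Z_+^n$, and

$$\mathcal L\sum_jx_j^2\le\lambda+M-2\epsilon\sum_j\mu_jx_j .$$

By Foster's criterion it has a steady state $\pi$ with finite mean. Let $\mathbb P_x^t$ be the law of $q(t)$ when $q(0)=x$. The *convergence rate* is

$$\gamma=\sup\{a\ge0:\ d_{\rm TV}(\mathbb P_x^t,\pi)=O(e^{-at})\text{ as }t\to\infty,\text{ for every }x\}.$$

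### 2.2. Main results

Define

$$\gamma_{\rm p}=(\sqrt M-\sqrt\lambda)^2=\frac{\epsilon\Delta}{(1+\sqrt\rho)^2},\qquad \Gamma=(1-\rho^n)\min\{m,\Delta\}.$$

**Theorem 1.** *Consider the system of Section 2.1 with any $n\ge2$, any service rates and any $\rho\in(0,1)$.*

*(a) Let $\gamma_0=\Gamma/(8n^3)$. For all $x$ and $t\ge0$,*

$$d_{\rm TV}(\mathbb P_x^t,\pi)\le3\Big(\frac{\lambda}{\gamma_0}+|x|e^{\epsilon|x|}\Big)e^{-\gamma_0t}.\tag{2.1}$$

*(b) The convergence rate satisfies*

$$\frac{\Gamma}{8n^3}\le\gamma\le\min\{\gamma_{\rm p},\,m(1-\rho^n)\}\le\Gamma .$$

*(c) If $\Delta\ge4nm$, then $\gamma<\gamma_{\rm p}$. If $\Delta\le m/(40n^2)$, then $\gamma=\gamma_{\rm p}$, and for all $x$ and $t\ge0$,*

$$d_{\rm TV}(\mathbb P_x^t,\pi)\le3\Big(\frac{\lambda}{\gamma_{\rm p}}+|x|\rho^{-n|x|/2}\Big)e^{-\gamma_{\rm p}t}.\tag{2.2}$$

For the model of [10], the gap in part (b) can be closed.

**Theorem 2.** *Let $n=2$ and $\mu_1=\mu_2=\mu$, so that $\rho=\lambda/(2\mu)$. Then*

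$$\gamma=\begin{cases}\mu-\lambda,&0<\rho\le1/4,\\[2pt](\sqrt{2\mu}-\sqrt\lambda)^2,&1/4\le\rho<1.\end{cases}\tag{2.3}$$

*With $w=\max\{(2\rho)^{-1},\rho^{-1/2}\}$, for all $x$ and $t\ge0$,*

$$d_{\rm TV}(\mathbb P_x^t,\pi)\le6(1+\epsilon|x|)\,w^{|x|}e^{-\gamma t}.\tag{2.4}$$

By (2.3), $\gamma\ge\mu\epsilon^2/2$ at every load, and $\gamma/\epsilon^2\to\mu/2$ as $\rho\to1$. In that limit the prefactor in (2.4) stays bounded for $|x|=O(1/\epsilon)$.

To compare with [10] at finite times, use $\min\{1,Ke^{-s}\}\le(1+\log K)/s$ for $K\ge1$. For $\rho\ge1/4$, (2.4) then gives the bound $(6+4\epsilon|x|)/(\mu\epsilon^2t)$. In heavy traffic, even this weakened form is smaller than the bound of [10, Theorem 1] by a factor of order $\epsilon$.

The next result replaces the $t^{-1/2}$ decay of [10, Corollary 1] by exponential decay.

**Corollary 1.** *Under their respective hypotheses, the right-hand sides of (2.1) and (2.2) also bound $\big|\mathbb E_x|q(t)|-\mathbb E_\pi|q|\big|$. In the setting of Theorem 2, this difference is at most $(\lambda/\gamma+|x|^2w^{|x|})e^{-\gamma t}$.*

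## 3. Proof of Theorem 1

We repeatedly use the function

$$\kappa(z)=\lambda+M-\lambda z-M/z=(z-1)(M/z-\lambda),$$

which satisfies $\kappa(\rho^{-1/2})=\gamma_{\rm p}$.

### 3.1. The synchronous coupling

Drive several copies of the system by the same arrivals and the same independent Poisson processes $N_j$ of rates $\mu_j$. A point of $N_j$ is called a *mark* at $j$. It removes a job from queue $j$ if one is present.

This coupling preserves order. For marks this is clear. For arrivals, let $x\le y$ and $j=i^\star(x)$. Either $x_j<y_j$, or $x_j=y_j$ and then $i^\star(y)=j$. In both cases $Ax\le Ay$.

Moreover, $|y|-|x|$ never increases. Copies started from $x$ and $x+e_i$ therefore differ by one *extra job* until they meet. The probability that they have not met by time $t$ is

$$p_t(x,i)=\mathbb E_{x+e_i}|q(t)|-\mathbb E_x|q(t)|.\tag{3.1}$$

The right-hand side involves only marginal laws, so it can be estimated under any coupling.

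### 3.2. Proof of Theorem 1 from four lemmas

**Lemma 1.** *Suppose $a>0$ and $p_t(x,i)\le K(|x|)e^{-at}$ for all $x,i,t$. Then $d_{\rm TV}(\mathbb P_x^t,\pi)$ and $\big|\mathbb E_x|q(t)|-\mathbb E_\pi|q|\big|$ are both at most*

$$\Big(\frac{\lambda K(0)}a+\sum_{k=0}^{|x|-1}K(k)\Big)e^{-at}.$$

**Lemma 2.** *At every load, $p_t(x,i)\le3e^{\epsilon|x|}e^{-\gamma_0t}$.*

**Lemma 3.** *If $\Delta\le m/(40n^2)$, then $p_t(x,i)\le3\rho^{-n|x|/2}e^{-\gamma_{\rm p}t}$.*

**Lemma 4.** *At every load, $\gamma\le\min\{\gamma_{\rm p},m(1-\rho^n)\}$.*

*Proof of Theorem 1.* Lemmas 1 and 2 give (a), and hence $\gamma\ge\gamma_0$. The rest of (b) follows from Lemma 4 and $\gamma_{\rm p}\le\epsilon\Delta\le(1-\rho^n)\Delta$.

If $\Delta\ge4nm$, then $\gamma_{\rm p}>\epsilon\Delta/4\ge n\epsilon m\ge m(1-\rho^n)\ge\gamma$. If $\Delta\le m/(40n^2)$, Lemmas 1 and 3 give (2.2), and Lemma 4 then gives $\gamma=\gamma_{\rm p}$. ∎

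### 3.3. Proof of Lemma 1

The only transition out of $0$ leads to $e_1$. For bounded $\psi$, the backward equation and ergodicity therefore give

$$\mathbb E_\pi\psi-\mathbb E_0\psi(q(t))=\lambda\int_t^\infty\big(\mathbb E_{e_1}\psi(q(s))-\mathbb E_0\psi(q(s))\big)\,ds.\tag{3.2}$$

If $\psi$ is an indicator, or $\psi(x)=\min\{|x|,R\}$, the integrand has absolute value at most $p_s(0,1)$. Letting $R\to\infty$ in the second case, we obtain both claims for $x=0$.

For general $x$, join $0$ to $x$ by adding one job at a time. A step from $y$ to $y+e_i$ changes the law at time $t$ by at most $p_t(y,i)$ in TV distance, and changes the mean by exactly $p_t(y,i)$. Summing over the steps proves the lemma. ∎

### 3.4. A coupling with split arrivals

Lemmas 2 and 3 use a second coupling, in which the two copies receive independent arrivals whenever they would route differently.

**Cells.** For $k\in\mathbb Z$ and $j\in[n]$, call the integer $nk+j$ a *cell* of queue $j$. In a state $x\in\mathbb Z^n$, this cell is *occupied* if $k<x_j$ and *vacant* otherwise. The lowest vacant cell of queue $j$ is $h_j=nx_j+j$. An arrival fills the lowest vacant cell of the whole system. Define

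$$\Phi(x)=\max_jh_j-n,\qquad d(x)=\Phi(x)-|x|.$$

Then $\Phi(x)$ is the highest occupied cell, and $d(x)$ is the number of vacant cells below it. The latter is clear on $\mathbb Z_+^n$, where all cells $\le0$ are occupied. It extends to $\mathbb Z^n$ by adding a multiple of $\mathbf 1_{[n]}$. On $\mathbb Z_+^n$ we also have $0\le\Phi(x)\le n|x|$.

**The coupling.** A state is a pair $(x,B)$ with $x\in\mathbb Z_+^n$ and $B\subseteq[n]$. It represents the copies $x$ and $y=x+\mathbf 1_B$. Marks are shared. Thus a mark at $j$ leaves $B$ unchanged, unless $j\in B$ and $x_j=0$, in which case it removes $j$ from $B$.

If $B=\emptyset$ or $B=[n]$, arrivals are also shared, and they leave $B$ unchanged. Otherwise call $B$ *proper*, and set

$$b=\min_{j\in B}h_j(x),\qquad c=\min_{j\notin B}h_j(x).$$

The corresponding minima for $y$ are $b+n$ and $c$. Since $b\not\equiv c\pmod n$, there are two cases.

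1. If $c<b$ or $c>b+n$, the copies route to the same queue. They share arrivals, so $(x,B)\to(Ax,B)$ at rate $\lambda$.
2. If $b<c<b+n$, then $i^\star(x)\in B$ and $i^\star(y)\notin B$. We call the state *split* and use independent arrivals. The state moves to $(Ax,B\setminus\{i^\star(x)\})$ at rate $\lambda$, and to $(x,B\cup\{i^\star(y)\})$ at rate $\lambda$.

Each copy is a JSQ system. By (3.1), $p_t(x,i)$ is the expected cardinality $\mathbb E[\#B(t)]$ when the coupling starts from $(x,\{i\})$.

The next lemma reduces the analysis to a system in which queue lengths may become negative. Define

$$\mathcal L_0U(x)=\lambda\big(U(Ax)-U(x)\big)+\sum_j\mu_j\big(U(x-e_j)-U(x)\big),$$

and let $\partial=\{x-e_j:x\in\mathbb Z_+^n,\ x_j=0\}$.

**Lemma 5.** *Let $0<\theta\le1/(4n^3)$ and $0<a\le\min\{m(1-e^{-\theta}),\lambda/(4n^2)\}$. Suppose a function $U$ on $\mathbb Z_+^n\cup\partial$ satisfies*

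$$\mathcal L_0U\le-aU\ \text{ and }\ e^{-1/(2n)}\le U\le e^{\theta\Phi}\ \text{ on }\mathbb Z_+^n,\qquad U\ge e^{\theta\Phi-1/(2n)}\ \text{ on }\partial.\tag{3.3}$$

*Then $p_t(x,i)\le3e^{n\theta|x|}e^{-at}$.*

### 3.5. Proof of Lemma 5

**Step 1: a potential.** For proper $B$, let $\ell$ be the lowest vacant cell of $x$ that is at least $\max\{b,c-n\}$. Thus $\ell=b$ whenever $c<b+n$. Put

$$\Psi(x,B)=\max\{\Phi(x),\ell\}.$$

Primes will denote values after a transition. We establish four properties.

*(i) $\Phi\le\Psi\le\Phi+n$.* Indeed, $\ell\le\max\{b,c\}\le\Phi+n$.

*(ii) A transition that preserves $B$ does not increase $\Psi$.*

- A mark does not increase $\Phi$, $b$ or $c$, and it keeps vacant cells vacant. So it does not increase $\ell$.
- An arrival with $c<b$ fills $c$. Then $c'-n\le c<b$, so $\ell'=b=\ell$. Also $\Phi'\le\max\{\Phi,c\}\le\Psi$.
- An arrival with $c>b+n$ fills $b$. Since $b<c-n\le\Phi$, we have $\Phi'=\Phi$, and $\ell$ stays vacant. Since $b'\le b+n<c$, the cell $b'$ is now the lowest vacant cell. Hence $\ell\ge\max\{b',c-n\}$, which gives $\ell'\le\ell$.

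*(iii) If the state is not split, there is a queue at which a mark either removes an element of $B$ or lowers $\Psi$ by at least one.* Note that $\Phi\ne\ell$, since one cell is occupied and the other vacant.

- If $\Phi>\ell$, choose the queue containing $\Phi$. It is nonempty because $\Phi>\ell\ge1$. After the mark, $\Phi'$ and $\ell'$ are both at most $\Phi-1$.
- If $\Phi<\ell$ and $c<b$, choose the queue containing $b=\ell$. If it is empty, the mark removes it from $B$. Otherwise $\ell'=b-n$, so $\Psi'<\ell$.
- If $\Phi<\ell$ and $c>b+n$, choose the queue containing $c$. It is nonempty because $c>n$. The mark vacates the cell $c-n$, which exceeds $\max\{b,c-2n\}$. Hence $\ell'\le c-n\le\Phi<\ell$, so $\Psi'<\ell$.

*(iv) A transition that changes $B$ has $\Phi(x')\le\Psi(x,B)$.* The only such transition that changes $x$ is an arrival in a split state, and it fills the cell $b=\ell$.

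**Step 2: a Lyapunov function.** Let $\phi(k)=k(3n-k)$. For $1\le k\le n$, we have $2nk\le\phi(k)\le2n^2$ and $\phi(k)-\phi(k-1)\ge n+1$. The second difference of $\phi$ is $-2$. Consequently,

$$\phi(k-1)\le e^{-\frac1{2n}-\frac1{2n^2}}\phi(k),\qquad \phi(k-1)+\phi(k+1)\le2e^{-\frac1{2n^2}}\phi(k).\tag{3.4}$$

Define

$$V(x,B)=\begin{cases}0,&B=\emptyset,\\ \phi(\#B)\,e^{\theta\Psi(x,B)},&B\text{ proper},\\ \phi(n)\,U(x),&B=[n].\end{cases}$$

We claim that $\mathcal LV\le-aV$. This is trivial for $B=\emptyset$.

Let $B$ be proper. By (i), (iv) and $U\le e^{\theta\Phi}$, every transition that changes $B$ satisfies

$$V(x',B')\le e^{1/(4n^2)}\,\phi(\#B')\,e^{\theta\Psi(x,B)}.\tag{3.5}$$

By (3.4), a mark that removes an element of $B$ therefore multiplies $V$ by at most $e^{-1/(2n)}\le e^{-\theta}$. Together with (ii), this shows that no mark and no shared arrival increases $V$.

If the state is not split, (iii) now gives $\mathcal LV\le-m(1-e^{-\theta})V\le-aV$. If it is split, (3.4) and (3.5) applied to the two arrival transitions give

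$$\mathcal LV\le-2\lambda\big(1-e^{-1/(4n^2)}\big)V\le-\frac{\lambda}{4n^2}V\le-aV.$$

Finally, let $B=[n]$. If $x_j=0$, then (i), the inequality $\Phi(x)\le\Phi(x-e_j)+n$, (3.4) and (3.3) give

$$V(x,[n]\setminus\{j\})\le\phi(n-1)\,e^{2n\theta}e^{\theta\Phi(x-e_j)}\le\phi(n)\,U(x-e_j).$$

Hence $\mathcal LV\le\phi(n)\mathcal L_0U\le-aV$, and the claim follows.

**Step 3: conclusion.** Since $e^{-1/(2n)}\ge3/4$, we have $V\ge\frac32n\,\#B$. Also $V(x,\{i\})\le3n\,e^{n\theta(|x|+1)}$. Therefore

$$p_t(x,i)=\mathbb E[\#B(t)]\le2e^{n\theta}e^{n\theta|x|}e^{-at}\le3e^{n\theta|x|}e^{-at}.\qquad∎$$

### 3.6. Proof of Lemma 2

We first bound $\mathcal L_0$ on functions of $s=|x|$ and $d=d(x)$. An arrival sends $(s,d)$ to $(s+1,(d-1)^+)$. The move $x\to x-e_j$ lowers $s$ by one. It does not increase $d$ if queue $j$ contains the cell $\Phi(x)$, and it increases $d$ by one otherwise.

Consequently, if $F(s,d)$ is nondecreasing in $d\ge0$ and $F(s,-1)=F(s,0)$, then

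$$\mathcal L_0F\le\mathcal KF:=\lambda F(s+1,d-1)+mF(s-1,d)+(M-m)F(s-1,d+1)-(\lambda+M)F(s,d).\tag{3.6}$$

Substitution shows that, for $\xi,\eta>0$,

$$\mathcal K(\xi^s\eta^d)=-\Big(\kappa(\xi/\eta)+\frac{m(\eta-1)}{\xi}\Big)\xi^s\eta^d.\tag{3.7}$$

**The case $\lambda\ge m/2$.** Let $\theta=(1-\rho^n)/(4n^3)$ and $\zeta=e^{2n\theta}$. Since $1-\rho^n\le n\epsilon$, we have $2n\theta\le\epsilon/4$. Put

$$W=\tfrac12(W_1+W_2),\qquad W_1=\zeta^{s+d}=\zeta^\Phi,\qquad W_2=\zeta^{s-d-1}.$$

Then (3.6) applies to $W$, and $W_2\le W_1$. By (3.7), $\mathcal KW_k=-a_kW_k$, where $a_1=m(1-1/\zeta)$ and $a_2=\kappa(\zeta^2)-a_1/\zeta$. These constants satisfy

$$a_1\ge n\theta m,\qquad a_1+a_2\ge\kappa(\zeta^2)\ge4n\theta(\Delta-4n\theta M)\ge2n\theta\Delta .$$

Writing $a_1W_1+a_2W_2=a_1(W_1-W_2)+(a_1+a_2)W_2$, we obtain

$$\mathcal L_0W\le-n\theta\min\{m,\Delta\}\,W.$$

Let $U=W^{1/(2n)}$. By concavity,

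$$\mathcal L_0U\le\frac{U}{2nW}\,\mathcal L_0W\le-\frac\theta2\min\{m,\Delta\}\,U=-\gamma_0U.$$

Moreover, $2^{-1/(2n)}e^{\theta\Phi}\le U\le e^{\theta\Phi}$ everywhere, so (3.3) holds. Finally, $\gamma_0\le m\theta/2\le m(1-e^{-\theta})$ and $\gamma_0\le m/(8n^3)\le\lambda/(4n^2)$. Lemma 5 gives the claim, since $n\theta\le\epsilon$.

**The case $\lambda<m/2$.** For $y\ne0$,

$$\mathcal L(3/2)^{|y|}\le\Big(\frac\lambda2-\frac m3\Big)(3/2)^{|y|}\le-\frac m{12}(3/2)^{|y|}.$$

Synchronous copies have met by the time the upper one empties. Hence $p_t(x,i)\le(3/2)^{|x|+1}e^{-mt/12}$. This suffices, because $\gamma_0\le m/12$ and $\epsilon>3/4$. ∎

### 3.7. Proof of Lemma 3

Let $z=e^\theta=\rho^{-1/2}$ and $\delta=m/M\le1/n$. The hypothesis gives $\theta\le\epsilon\le\delta/(40n^2)$ and $\lambda\ge m$. It follows that

$$\theta\le\frac1{4n^3},\qquad \gamma_{\rm p}\le\Delta(1-\sqrt\rho)\le m(1-e^{-\theta}),\qquad \gamma_{\rm p}\le\Delta\le\frac\lambda{4n^2}.$$

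By Lemma 5, it remains to find $U$ satisfying (3.3) with $a=\gamma_{\rm p}$.

Since $\lambda z=M/z=\sqrt{\lambda M}$, we have $(\mathcal K+\gamma_{\rm p})(z^sF)=\sqrt{\lambda M}\,z^s\,\widetilde{\mathcal K}F$, where

$$\widetilde{\mathcal K}F=F(s+1,d-1)+\delta F(s-1,d)+(1-\delta)F(s-1,d+1)-2F(s,d).$$

Set $\beta=\delta/4$, $\alpha=\beta/(2n)$ and $Q=16n^2$. For $s\ge-1$, define

$$F(s,d)=Q+e^{-\alpha(s+1)}\big(e^{\beta d}+e^{-\beta(d+1)}-Q\big).$$

This function meets the conditions for (3.6). For $d\ge0$,

$$F(s,d)\ge\max\{1,e^{\beta d-\alpha(s+1)}\},\qquad F(s,0)\le Q.\tag{3.8}$$

The operator $\widetilde{\mathcal K}$ multiplies $e^{-\alpha s}$ by $2(\cosh\alpha-1)\ge\alpha^2$. It multiplies $e^{-\alpha s\pm\beta d}$ by

$$c_\pm=2\big(\cosh(\alpha\pm\beta)-1\big)-\delta e^\alpha(e^{\pm\beta}-1).$$

Because $|\alpha\pm\beta|\le5\beta/4<1$, the first term of $c_\pm$ is at most $2\beta^2$. Thus $c_+\le2\beta^2-\delta\beta<0$, $c_-\ge0$, and $c_++c_-\le4\beta^2=Q\alpha^2$. For $s,d\ge0$, we conclude that

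$$\widetilde{\mathcal K}F\le e^{-\alpha(s+1)}(c_++c_--Q\alpha^2)\le0.$$

Let $\sigma=2\theta/\beta\le1/(5n^2)$. Since $\log(4n)\le5n/4$ for $n\ge2$, we have $Q^\sigma\le e^{1/(2n)}$. Define

$$U_1=Q^{-\sigma}z^sF^\sigma,\qquad U=\min\{U_1,z^\Phi\}.$$

*Drift.* Concavity gives $\widetilde{\mathcal K}F^\sigma\le0$, so $\mathcal L_0U_1\le-\gamma_{\rm p}U_1$ on $\mathbb Z_+^n$. When $d\ge1$, an arrival does not change $\Phi$, so

$$\mathcal L_0z^\Phi\le-m(1-1/z)z^\Phi\le-\gamma_{\rm p}z^\Phi .$$

When $d=0$, (3.8) gives $U=U_1$. At each state, then, the minimum is attained by a function that has the required drift there and dominates $U$ everywhere. Hence $\mathcal L_0U\le-\gamma_{\rm p}U$.

*Bounds.* On $\mathbb Z_+^n$, (3.8) gives $e^{-1/(2n)}\le U\le z^\Phi$. Now take a state in $\partial$ whose $j$-th coordinate is $-1$. The $d+1$ cells $j-n,\,j,\dots,j+(d-1)n$ are vacant, so they cannot all lie below $\Phi$. Hence $\Phi<nd$, and so $s+1\le nd$. By (3.8), $F^\sigma\ge e^{\sigma\beta d/2}=z^d$. Thus $U\ge Q^{-\sigma}z^\Phi\ge e^{\theta\Phi-1/(2n)}$, which completes (3.3). ∎

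### 3.8. Proof of Lemma 4

**Step 1: stationary tails.** For any number of servers and all integers $k\ge0$,

$$\pi(|q|\ge k)\ge\rho^k,\qquad \pi(\max_jq_j\ge k)\le\frac Mm\rho^k,\qquad \pi(\min_jq_j\ge k)\ge\frac mM\rho^{nk}.\tag{3.9}$$

Flow balance gives $\lambda\pi(|q|=k)\le M\pi(|q|=k+1)$. Summing yields $\pi(|q|\ge k+1)\ge\rho\,\pi(|q|\ge k)$, which proves the first bound.

Stationarity of the number of queues longer than $k$ gives $\lambda\pi(\min_jq_j=k)=\sum_j\mu_j\pi(q_j=k+1)$. With $T_k=\sum_j\mu_j\pi(q_j\ge k)$, summation yields

$$T_{k+1}=\lambda\,\pi(\min_jq_j\ge k)\le\rho T_k.\tag{3.10}$$

The second bound follows from $m\,\pi(\max_jq_j\ge k)\le T_k\le M\rho^k$. The third follows from (3.10) and $T_{k+1}\ge m\,\pi(|q|\ge nk+1)$.

**Step 2: reduction.** Couple $X$, started empty, synchronously with $Y$, started from $\pi$ independently of the arrivals and marks. Since $X\le Y$, truncation at $t^2$ gives

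$$\mathbb P(X(t)\ne Y(t))\le\mathbb E|Y(t)|-\mathbb E|X(t)|\le t^2d_{\rm TV}(\mathbb P_0^t,\pi)+\mathbb E_\pi(|q|-t^2)^+ .$$

By (3.9), the last term decays faster than every exponential in $t$. Therefore

$$\gamma\le\liminf_{t\to\infty}-\frac1t\log\mathbb P(X(t)\ne Y(t)).\tag{3.11}$$

**Step 3: $\gamma\le\gamma_{\rm p}$.** Let $I$ count the marks in $[0,t]$ that find their queue empty in $X$. Then $|Y(t)|-|X(t)|\ge|Y(0)|-I$. By (3.9), $\mathbb P(X(t)\ne Y(t))\ge\mathbb E\rho^{I+1}$.

Let $Z=|X(t)|-I$, which is the number of arrivals minus the number of marks. Fix $1<z<\rho^{-1/2}$. Let $\widetilde{\mathbb P}$ be the law with arrival rate $\lambda z$ and mark rates $\mu_j/z$. Its density with respect to $\mathbb P$ on $[0,t]$ is $z^Ze^{\kappa(z)t}$.

The new system has spare capacity $\Delta_z=M/z-\lambda z>0$. By monotonicity, $\widetilde{\mathbb E}|X(t)|$ is at most its finite stationary mean. So $\widetilde{\mathbb E}Z=-\Delta_zt\le0$ and $\widetilde{\mathbb E}I=\Delta_zt+O(1)$. Jensen's inequality gives

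$$\mathbb E\rho^I=e^{-\kappa(z)t}\,\widetilde{\mathbb E}[\rho^Iz^{-Z}]\ge e^{-\kappa(z)t}\rho^{\Delta_zt+O(1)}.$$

By (3.11), $\gamma\le\kappa(z)+\Delta_z\log(1/\rho)$. Letting $z\uparrow\rho^{-1/2}$ gives $\gamma\le\gamma_{\rm p}$.

**Step 4: $\gamma\le m(1-\rho^n)$.** If $\Delta\le m$, this follows from $\gamma_{\rm p}\le\epsilon\Delta$. Assume $\Delta>m$, and choose $j$ with $\mu_j=m$.

Let $X'$ be the JSQ system on the other $n-1$ queues, started empty, which receives all the arrivals and uses the same marks. It is stable because $\lambda<M-m$, and it is independent of $N_j$. By monotonicity it dominates the corresponding coordinates of $X$.

Put $R=\lceil\sqrt t\,\rceil$, and let $E_t$ be the event that every queue of $X'$ stays below $R$ during $[0,t]$. Compare $X'$ with its stationary version, of law $\pi'$, and count the arrivals that bring a queue to length $R$. By (3.9),

$$\mathbb P(E_t^c)\le(1+\lambda t)\,\pi'(\max_lq_l\ge R-1)\longrightarrow0.$$

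On $E_t$ we have $X_j(t)\le R$, since queue $j$ receives a job only when it is a shortest queue.

Let $k=\lfloor m\rho^nt\rfloor$. The events $E_t$, $\{N_j(t)=k\}$ and $\{Y_j(0)\ge k+R+1\}$ are independent. Together they force $Y_j(t)>X_j(t)$. By (3.9) and Stirling's formula,

$$\mathbb P(X(t)\ne Y(t))\ge\mathbb P(E_t)\,e^{-mt}\frac{(mt)^k}{k!}\,\frac mM\rho^{n(k+R+1)}=e^{-m(1-\rho^n)t+o(t)}.$$

Now (3.11) finishes the proof. ∎

## 4. Proof of Theorem 2

In this section $n=2$ and $\mu_1=\mu_2=\mu$, and copies are coupled synchronously. Let $g$ denote the right-hand side of (2.3), and put

$$z=\min\{2,\rho^{-1/2}\},\qquad r=\frac{\mu}{\lambda z^2}\ge\frac12 .$$

Then $g=\kappa(z)$ and $w=2rz$. If $\rho\ge1/4$, we also have $r=1/2$, $g=\lambda(z-1)^2$ and $\Delta=\lambda(z^2-1)$.

### 4.1. Proof of Theorem 2 from three lemmas

**Lemma 6.** *At every load, $p_t(x,i)\le(1+|x|)w^{|x|}e^{-gt}$.*

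**Lemma 7.** *If $\rho>4/9$, then $d_{\rm TV}(\mathbb P_x^t,\pi)\le\big(4+2(1+\epsilon|x|)w^{|x|}\big)e^{-gt}$.*

**Lemma 8.** *If $\rho<1/4$, there is $c_0=c_0(\rho)>0$ such that $d_{\rm TV}(\mathbb P_0^t,\pi)\ge c_0e^{-gt}$ for all $t\ge 0$.*

*Proof of Theorem 2.* If $\rho\le4/9$, then $\lambda/g\le4$, $w\ge3/2$ and $\epsilon>1/2$. Lemmas 1 and 6 give

$$d_{\rm TV}(\mathbb P_x^t,\pi)\le(4+2|x|w^{|x|})e^{-gt}\le4(1+\epsilon|x|)w^{|x|}e^{-gt}.$$

Together with Lemma 7, this proves (2.4) with $g$ in place of $\gamma$. Hence $\gamma\ge g$. The reverse inequality follows from Lemma 8 when $\rho<1/4$, and from Lemma 4 when $\rho\ge1/4$. ∎

### 4.2. Proof of Lemma 6

Consider two copies that differ by one extra job. In the lower copy, let $v$ be the length of the queue at which they differ, and let $u$ be the length of the other queue. Until the meeting time $\tau$, the pair $(u,v)$ has the following transitions.

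- At rate $\lambda$, it moves to $(u+1,v)$ if $u\le v$, and to $(u,v+1)$ if $u>v$. Denote this state by $\hat A(u,v)$.
- At rate $\mu$, it moves to $((u-1)^+,v)$.
- At rate $\mu$, it moves to $(u,v-1)$ if $v\ge1$. If $v=0$, the copies meet and the pair is killed.

Tie-breaking does not affect the first rule. If $u=v$, the upper copy becomes $(v+1,v+1)$, so the extra job ends up at the shorter queue of the lower copy. If $u=v+1$, the lower copy becomes $(v+1,v+1)$.

Let $H(k)=\sum_{l=0}^kr^l$ and $G(k)=\sum_{l=1}^k(2r)^l$, with empty sums equal to zero. For $u,v\ge-1$, define

$$\chi(u,v)=\begin{cases}H(v),&u\ge v,\\ H(u)+r^uG(v-u),&u\le v.\end{cases}$$

For $u,v\ge0$, this definition gives

$$\chi(u,-1)=0,\qquad \chi(-1,v)=r^{-1}G(v+1)=2\chi(0,v).\tag{4.1}$$

We claim that, for $u,v\ge0$,

$$\chi(\hat A(u,v))+r\chi(u-1,v)+r\chi(u,v-1)=(1+2r)\chi(u,v).\tag{4.2}$$

1. If $u>v$, the claim reads $H(v+1)+rH(v)+rH(v-1)=(1+2r)H(v)$. It holds because $H(v+1)=H(v)+r^{v+1}$ and $H(v-1)=H(v)-r^v$.
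2. If $u=v$, the three values of $\chi$ on the left are $H(v)$, $H(v)+r^v$ and $H(v)-r^v$.
3. If $k=v-u\ge1$, the terms involving $H$ balance as in case 1. The other terms on the left sum to $r^u\big(G(k+1)+2rG(k-1)\big)=(1+2r)r^uG(k)$.

Set $f(u,v)=z^{u+v}\chi(u,v)$ on $\mathbb Z_+^2$, and $f=0$ after killing. Since $\mu/z=\lambda zr$ and $\lambda+2\mu-g=\lambda z(1+2r)$, equations (4.1) and (4.2) give

$$\mathcal Lf=-gf-\mu\Big(\frac2z-1\Big)\mathbb I_{\{u=0\}}\,f.\tag{4.3}$$

Thus $\mathcal Lf\le-gf$ at every load, with equality when $\rho\le1/4$.

The value $\chi(u,v)$ is a sum of $v+1$ positive terms. One of them is $1$, and each is at most $(2r)^v$. So $1\le f\le(1+|x|)w^{|x|}$, where $|x|=u+v$. The lemma follows from $\mathbb P(\tau>t)\le f(u,v)e^{-gt}$. ∎

### 4.3. Proof of Lemma 7

Here $w=z<3/2$ and $r=1/2$. Write $k=\min\{x_1,x_2\}$ and $l=\max\{x_1,x_2\}-k$. With $C=z/(z-1)>3$, define

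$$\psi(k,l)=C+2^{-k}(l-3),\qquad V(x)=z^{|x|}\psi(k,l)>0.$$

Substitution verifies the identities

$$\psi(k+1,l-1)+\tfrac12\psi(k-1,l+1)+\tfrac12\psi(k,l-1)=2\psi(k,l),$$

$$\psi(k,1)+\psi(k-1,1)=2\psi(k,0).$$

They show that $\mathcal LV+gV=0$ when $k\ge1$. When $k=0$, a mark at an empty queue contributes $z\psi(0,l)$ in place of $\psi(-1,l+1)$. The difference between these two values is $(2-z)(2-l)$.

Let $\iota(x)=\mu\,\#\{j:x_j=0\}$ be the idle capacity. We obtain

$$\mathcal LV+gV=z^{l-1}(2-z)(2-l)\,\iota(x).\tag{4.4}$$

The right-hand side is nonpositive when $|x|\ge2$, and it is always at most $2(2-z)\iota(x)/z$. By (3.10) with $k=0$, $\mathbb E_\pi\iota=\Delta$. Averaging Dynkin's formula over time and using Fatou's lemma, we get

$$g\,\mathbb E_\pi V\le2(2-z)\Delta/z.\tag{4.5}$$

Start copies from $0$ and from $x\ne0$. Let $T$ be the first time the upper copy holds exactly one job. At such a state, $V$ equals $V_1=z(2-z)/(z-1)$. By (4.4) and optional stopping, $\mathbb Ee^{gT}\le V(x)/V_1$.

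At time $T$, either the copies agree or the lower one is empty. Lemma 6 gives $p_s(0,i)\le e^{-gs}$, so the strong Markov property yields

$$d_{\rm TV}(\mathbb P_x^t,\mathbb P_0^t)\le\mathbb E\min\{1,e^{-g(t-T)}\}\le\frac{V(x)}{V_1}e^{-gt}.\tag{4.6}$$

The final bound holds trivially for $x=0$ as well. From the definition of $V$ and from (4.5),

$$\frac{V(x)}{V_1}\le\frac{1+(1-1/z)|x|}{2-z}\,z^{|x|}\le2(1+\epsilon|x|)z^{|x|},\qquad \frac{\mathbb E_\pi V}{V_1}\le\frac{2(z+1)}{z^2}\le4 .$$

Averaging (4.6) over $\pi$ gives $d_{\rm TV}(\mathbb P_0^t,\pi)\le4e^{-gt}$. The triangle inequality completes the proof. ∎

### 4.4. Proof of Lemma 8

Here $z=2$, $g=\mu-\lambda$ and $w=4r=\mu/\lambda$. Start copies from $0$ and $e_1$. Let $X$ be the lower copy, let $\tau$ be the meeting time, and let $f_t$ be the value of $f$ at time $t$. By (4.3),

$$\mathbb E[f_t;\tau>t]=e^{-gt}.\tag{4.7}$$

We show that a fixed finite set of states carries at least half of this expectation.

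Let $\zeta=\rho^{-1/2}$. Since $\rho<1/4$, we can choose $\eta$ with

$$2<\zeta<w<\eta<\zeta^2 .$$

Write $\bar x=\max\{x_1,x_2\}$ and $J(x)=\zeta^{|x|}+\eta^{\bar x}$. The two terms of $J$ have the following drifts.

- Off the axes, $\mathcal L\zeta^{|x|}=-\gamma_{\rm p}\zeta^{|x|}$. On the axes the error is $O(\zeta^{\bar x})$, which is $o(J)$ as $|x|\to\infty$ because $\zeta<\eta$.
- Off the diagonal, $\mathcal L\eta^{\bar x}=-\mu(1-1/\eta)\eta^{\bar x}$. On the diagonal the error is $O(\eta^{\bar x})$, which is $o(J)$ because $\eta<\zeta^2$.

Both rates exceed $g$, since $\gamma_{\rm p}-g=(\sqrt\mu-\sqrt{2\lambda})^2>0$ and $\eta>\mu/\lambda$. Hence $\mathcal LJ\le-g'J+C_1$ for some $g'>g$ and $C_1<\infty$.

Let $y(t)=\mathbb E[J(X(t));\tau>t]$. Killing only decreases this quantity, so

$$y'(t)\le-g'y(t)+C_1\mathbb P(\tau>t)\le-g'y(t)+C_1e^{-gt}.$$

It follows that $y(t)\le C_2e^{-gt}$ for some $C_2<\infty$.

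Next we compare $f$ with $J$. The terms of $f$ that come from $H$ are $2^{u+v}r^l$ for $0\le l\le\min\{u,v\}$. They form a geometric sequence whose first term is $2^{|x|}$ and whose last term is at most $w^{\bar x}$. The terms that come from $G$ are at most $2^{u+v}r^u(2r)^{v-u}=w^v$. Therefore

$$f\le(1+|x|)\big(2^{|x|}+w^{\bar x}\big)=o(J).$$

Choose an integer $R\ge1$ such that $f\le J/(2C_2)$ whenever $|x|\ge R$. By (4.7),

$$\mathbb E[f_t;\ \tau>t,\ |X(t)|<R]\ge\tfrac12e^{-gt}.$$

Since $f$ is bounded on $\{|x|<R\}$, there is $c_1>0$ with $\mathbb P(\tau>t,\,|X(t)|<R)\ge c_1e^{-gt}$. Finally, apply (3.2) to the function $\min\{|x|,R\}/R$, which takes values in $[0,1]$:

$$d_{\rm TV}(\mathbb P_0^t,\pi)\ge\frac\lambda R\int_t^\infty\mathbb P(\tau>s,\,|X(s)|<R)\,ds\ge\frac{\lambda c_1}{Rg}\,e^{-gt}.\qquad∎$$

### 4.5. Proof of Corollary 1

Apply the estimate for the mean in Lemma 1 to the bounds of Lemmas 2, 3 and 6. In the last case, use $g=\gamma$ and $\sum_{k<|x|}(1+k)w^k\le|x|^2w^{|x|}$. ∎

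## 5. Conclusion and future work

For each fixed number of exponential servers, the convergence rate of JSQ has order $(1-\rho)\min\{m,M-\lambda\}$, uniformly in the load and the service rates. It equals the pooled rate when the spare capacity is at most $m/(40n^2)$. For two identical servers it is given by (2.3) at every load.

Because of the factor $8n^3$, Theorem 1(b) does not determine the order of the rate as $n\to\infty$. Theorem 1(c) likewise leaves a gap between its two thresholds. It would be interesting to narrow both gaps for heterogeneous servers, and to decide whether a formula like (2.3) exists for two unequal servers. Our couplings use the memoryless property throughout, so general service times would need further ideas.
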